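# A Combined Langevin-Jump Annealing Algorithm and Its Low-Temperature Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Langevin diffusion and the Metropolis jump process with uniform proposals are run simultaneously. The cost is a $C^2$ function on a smooth compact domain of $\mathbb R^d$, with gradient pointing outward at the boundary. The zero-temperature limit of the spectral gap is computed for every such function. If the global minimum point is unique and nondegenerate, the limit is positive, whatever the other local minima. In that case the limits of the entropy decay rate and of the rescaled logarithmic Sobolev constant are also found, and a stagewise cooling schedule keeps the process asymptotically in equilibrium if and only if the ratio of consecutive temperatures tends to one. If there are several global minimum points, all nondegenerate, the diffusion asymptotically multiplies the gap of the jumps by $\binom{d}{d/2}$.

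**Key Words:** Simulated Annealing, Langevin Algorithm, Independence Sampler, Spectral Gap, Relative Entropy.

## 1 Introduction

Simulated annealing [1] searches for a global minimum by running a process which is reversible for a Boltzmann distribution, while the temperature is lowered. The Langevin diffusion has been analyzed in this role by Geman and Hwang [2] and Holley et al. [3]. A non-global well makes its spectral gap exponentially small and forces logarithmic cooling. Piccioni [4] compared it with Metropolis jumps to uniformly chosen points, whose gap is only polynomially small, and preferred the jumps. He then improved them by following the gradient flow between jumps. The resulting multistart-annealing algorithm is not reversible, and the spectral analysis of [4] does not reach it.

In this paper we ask what happens if the two generators compared in [4] are added. The sum is a reversible counterpart of the multistart-annealing algorithm, and coincides with it at zero temperature.

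Let $K\subset\mathbb R^d$ be the closure of a bounded connected open set with smooth boundary and Lebesgue measure $m(K)=1$. Throughout, $V\in C^2(K)$ has minimum value zero and strictly positive outer normal derivative on $\partial K$. The set $\Lambda$ of global minimum points and the set $Z$ of critical points are then compact subsets of the interior. For $\tau>0$ put

$$\pi^\tau(dx)=p(x)\,dx,\qquad p=\frac{e^{-V/\tau}}{\alpha(\tau)},\qquad \alpha(\tau)=\int_K e^{-V/\tau}dx. \tag{1}$$

For a fixed proposal rate $\nu>0$, we consider the generator

$$L^\tau f(x)=\tau\Delta f(x)-\nabla V(x)\cdot\nabla f(x)+\nu\int_K e^{-[V(y)-V(x)]^+/\tau}\,[f(y)-f(x)]\,dy, \tag{2}$$

with normal reflection at the boundary. Writing $\pi$ for $\pi^\tau$, its Dirichlet form on $H^1(K)$ is $\mathcal E=\mathcal D+\nu\mathcal J$, where

$$\mathcal D(f,g)=\tau\int\nabla f\cdot\nabla g\,d\pi,$$

$$\mathcal J(f,g)=\frac12\iint[f(x)-f(y)][g(x)-g(y)]\min\{p(x),p(y)\}\,dx\,dy.$$

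We abbreviate $\mathcal E(f,f)$ to $\mathcal E(f)$, and likewise for $\mathcal D$ and $\mathcal J$. The spectral gap, the entropy decay rate and the logarithmic Sobolev constant are

$$\lambda(\tau)=\inf\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \kappa(\tau)=\inf\frac{\mathcal E(f,\log f)}{\operatorname{Ent}f},\qquad \sigma(\tau)=\inf\frac{\mathcal E(\sqrt f)}{\operatorname{Ent}f}. \tag{3}$$

Here $\operatorname{Ent}f=\int f\log(f/\int f\,d\pi)\,d\pi$. The infima are over nonconstant $f\in H^1(K)$, bounded between positive constants in the last two cases. It is shown in [4] that

$$\mathcal J(f)\ge\alpha(\tau)\operatorname{Var}f,\qquad c\tau^{d/2}\le\alpha(\tau)\le1\quad(\tau\le1). \tag{4}$$

The constant $\alpha(\tau)$ is in fact the exact gap of the jumps at unit rate; see Liu [5] and Wang [6].

Suppose that $V$ has a unique nondegenerate global minimum point, as well as non-global wells. Then the gaps of both components of (2) tend to zero. We show that the gap of their sum has an explicit positive limit (Section 2), and that the same holds for the entropy decay rate (Section 3). As a consequence, the process can follow the Boltzmann distribution along subexponential schedules such as $e^{-n/\log n}$ (Section 4).

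Mixing local and global moves is an established practice; see Samsonov et al. [7] and Guidolin et al. [8]. The closest analysis known to us is that of Guan and Krone [9]. For log-concave modes of equal mass they obtain a lower bound on the gap which decreases polynomially as the modes narrow. Theorem 2 below gives the exact asymptotics of (2) when the deepest wells are tied, and Theorem 1 shows that the polynomial loss disappears when they are not. Among tempering methods, Son [10] proves gaps polynomial in $\tau$, and Dong and Tong [11] obtain constant gaps for mixtures with parameters that grow as the modes narrow. In (2) there is a single particle and $\nu$ is fixed.

For the diffusion alone on $\mathbb R^d$, Chewi and Stromme [12] computed the limits of $\lambda$ and $\kappa$ under the Polyak-Łojasiewicz inequality $|\nabla V|^2\ge cV$ with a unique minimum point. This excludes every other critical point. Our formulas reduce to theirs on setting $\nu=0$ under that hypothesis, but they allow an arbitrary critical set away from the global minimum.

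Two standard facts will be used. First, let a probability measure on an open convex set have density $e^{-U}$, with $U-c|x|^2/2$ convex and $c>0$. Then, with respect to this measure,

$$c\operatorname{Var}h\le\int|\nabla h|^2,\qquad 2c\operatorname{Ent}h\le\int\frac{|\nabla h|^2}{h}. \tag{5}$$

These are the Bakry-Émery inequalities; see [13] for nonsmooth $U$. Second, the Gagliardo-Nirenberg inequality holds on $K$:

$$\int_K|\psi|^{2+4/d}dx\le C\,\|\psi\|_{H^1(m)}^2\,\|\psi\|_{L^2(m)}^{4/d}. \tag{6}$$

Below, $\|\cdot\|$ is the norm of $L^2(\pi)$. Constants, and terms $o(1)$ as $\tau\to0$, may depend on fixed auxiliary parameters, but never on the function to which an inequality is applied.

## 2 Spectral Analysis of the Combined Generator

Let $F(u)=m(V<u)$, a nondecreasing and lower semicontinuous function. For $z\in Z$, let $N(z)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2V(z)$, and put

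$$R(z)=N(z)+\nu F(V(z)). \tag{7}$$

Heuristically, $R(z)$ is the rate at which mass leaves $z$, by sliding away or by jumping to a lower level. We begin by showing that at low temperature the jumps act like a killing term. Let

$$k_\tau(x)=\int_Ke^{-[V(y)-V(x)]^+/\tau}dy.$$

**LEMMA 1.** For all $f\in L^2(\pi)$,

$$\int F(V)f^2d\pi-o(1)\|f\|^2\le\mathcal J(f)\le\int k_\tau f^2d\pi. \tag{8}$$

*Proof.* With $\psi=f\sqrt p$, expanding the square gives

$$\mathcal J(f)=\int k_\tau\psi^2dx-\iint e^{-|V(x)-V(y)|/2\tau}\psi(x)\psi(y)\,dx\,dy. \tag{9}$$

The kernel is positive definite, which gives the upper bound. For the lower bound, discard the pairs with $V(x)=V(y)$ before expanding. The coefficient of $\psi^2$ is still at least $F(V)$. By the Cauchy-Schwarz inequality, the cross term is at most

$$\|f\|^2\Big(\iint_{V(x)\ne V(y)}e^{-|V(x)-V(y)|/\tau}dx\,dy\Big)^{1/2},$$

and the last integral tends to zero by dominated convergence. □

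The diffusion is treated by localization and harmonic approximation, as in Witten [14] and Simon [15]. We give a version which needs no nondegeneracy.

**LEMMA 2.** For $g\in H^1(K)$ and Lipschitz $\chi\ge0$,

$$4\tau\int\chi|\nabla g|^2d\pi\ge\int\Big[\frac{\chi|\nabla V|^2}{\tau}-2\operatorname{div}(\chi\nabla V)\Big]g^2d\pi. \tag{10}$$

If $g$ has compact support in the interior and $e$ is a unit vector, then

$$\tau\int(\partial_eg)^2d\pi\ge-\int(\partial_e^2V)\,g^2d\pi. \tag{11}$$

*Proof.* Expand the nonnegative quantities

$$\tau\int\chi\,|2\nabla g-g\nabla V/\tau|^2d\pi,\qquad \tau\int(\partial_eg-g\,\partial_eV/\tau)^2d\pi,$$

and integrate the cross terms by parts. In the first case this adds $2\int_{\partial K}\chi g^2p\,\partial_nV\ge0$ to the right side of (10), and this term may be dropped. □

**LEMMA 3.** Let $w$ be continuous on $K$, with $w\le R$ on $Z$, and let $\varepsilon>0$. For small $\tau$ and all $g\in H^1(K)$,

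$$\mathcal E(g)\ge\int(w-\varepsilon)g^2d\pi. \tag{12}$$

Let $z_0$ be a minimum point whose Hessian has least eigenvalue $\mu>0$. If the condition at $z_0$ is relaxed to $w(z_0)\le\mu$, then for small $\tau$ and every $f\in H^1(K)$, (12) holds for $g=f-c$ with a suitable constant $c$.

*Proof.* Every $x\in K$ has a relative neighborhood $U$ such that, for small $\tau$ and all $h$ supported in $U$,

$$\mathcal D(h)\ge\int\big(w-\nu F(V)-\varepsilon/2\big)h^2d\pi. \tag{13}$$

If $x\notin Z$, this follows from (10) with $\chi=1$. If $x\in Z$, sum (11) over orthonormal eigenvectors of $\nabla^2V(x)$ with negative eigenvalues. This suffices because $w-\nu F(V)$ is upper semicontinuous and is at most $N(x)$ at $x$.

Take a finite subcover, and smooth functions $\chi_j$ subordinate to it with $\sum\chi_j^2=1$. Then

$$\sum_j\mathcal D(\chi_jg)=\mathcal D(g)+\tau\int\sum_j|\nabla\chi_j|^2g^2d\pi.$$

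Applying (13) to each $\chi_jg$ and adding $\nu$ times the lower bound in (8) gives (12).

For the second statement, let $U_0$ be a ball around $z_0$ on which $\nabla^2V\ge\max\{\mu-\varepsilon/4,\mu/2\}$ and $w\le\mu+\varepsilon/4$. Choose the other neighborhoods to avoid $z_0$, and choose $c$ so that $\int\chi_0(f-c)\,d\pi=0$. Then (13) holds for $h=\chi_0g$ by the first inequality in (5), applied on $U_0$. The rest is unchanged. □

For the opposite bounds we need test functions. Let $z\in Z$, and use coordinates in which $\nabla^2V(z)$ is diagonal, with entries $a_i$. Take

$$f_\tau(x)=\prod_{i=1}^dh_i\big((x_i-z_i)/\sqrt\tau\big),\qquad h_i\in C_c^\infty(\mathbb R). \tag{14}$$

By Taylor's formula,

$$\frac{\mathcal D(f_\tau)}{\|f_\tau\|^2}\longrightarrow\sum_i\frac{\int h_i'(s)^2e^{-a_is^2/2}ds}{\int h_i(s)^2e^{-a_is^2/2}ds}. \tag{15}$$

Let $\beta$ be an even cutoff function equal to one near zero. Choose $h_i(s)=\beta(s/M)$ if $a_i\ge0$, and $h_i(s)=e^{a_is^2/2}\beta(s/M)$ if $a_i<0$. As $M\to\infty$, the $i$-th quotient tends to $0$ or to $|a_i|$, respectively.

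On the support of $f_\tau$ we have $V=V(z)+O(\tau)$, hence $k_\tau\le m(V\le V(z))+o(1)$. So for any $\varepsilon>0$ we can choose $M$ such that

$$\limsup_{\tau\to0}\frac{\mathcal D(f_\tau)+\nu\int k_\tau f_\tau^2d\pi}{\|f_\tau\|^2}\le N(z)+\nu\,m(V\le V(z))+\varepsilon. \tag{16}$$

**LEMMA 4.** For $z\in Z$ and $\varepsilon>0$ there are Lipschitz functions $f_\tau$ with $\|f_\tau\|=1$ and $\limsup\mathcal E(f_\tau)\le R(z)+\varepsilon$, on whose supports $V=V(z)+O(\tau)$.

*Proof.* Let $u=V(z)$. If $m(V=u)=0$, use (8) and (16).

Otherwise the compact set $Z_u=Z\cap\{V=u\}$ has $m(Z_u)=m(V=u)>0$, because the noncritical part of a level set is null. Before normalization, take

$$f_\tau=\big(1-\operatorname{dist}(\cdot,Z_u)/\sqrt\tau\big)^+.$$

On its support $V=u+O(\tau)$, and the shell $\{0<\operatorname{dist}(\cdot,Z_u)\le\sqrt\tau\}$ has vanishing measure. Therefore $\tau\int|\nabla f_\tau|^2e^{-(V-u)/\tau}dx\to0$, and $f_\tau e^{-(V-u)/2\tau}\to1_{Z_u}$ in $L^2(m)$.

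The quadratic form (9) is bounded in $\psi\in L^2(m)$, uniformly in $\tau$. Its value at $1_{Z_u}$ tends to $m(Z_u)F(u)$. Hence $\mathcal E(f_\tau)/\|f_\tau\|^2\to\nu F(u)\le R(z)$. □

We can now compute the limit of the gap.

**THEOREM 1.** If $\Lambda=\{z_0\}$ and $\mu\ge0$ is the least eigenvalue of $\nabla^2V(z_0)$, then

$$\lim_{\tau\to0}\lambda(\tau)=\lambda_0:=\min\Big\{\mu,\ \inf_{z\in Z\setminus\{z_0\}}\big[N(z)+\nu\,m(V<V(z))\big]\Big\}, \tag{17}$$

with $\inf\emptyset=+\infty$. This limit is positive if and only if $\mu>0$. If $\Lambda$ has more than one point, then $\lambda(\tau)\to\nu\,m(\Lambda)$.

*Proof.* Let $\Lambda=\{z_0\}$. The lower bound is trivial if $\mu=0$. Otherwise it follows from the second part of Lemma 3 with $w\equiv\lambda_0$, since $\mathcal E(f)=\mathcal E(f-c)$ and $\|f-c\|^2\ge\operatorname{Var}f$.

For $z\in Z\setminus\{z_0\}$, the functions of Lemma 4 satisfy

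$$\pi(\operatorname{supp}f_\tau)\le C\tau^{-d/2}e^{-V(z)/\tau}, \tag{18}$$

by (4). Hence $\operatorname{Var}f_\tau\to1$, and $\limsup\lambda(\tau)\le R(z)$.

Next use (14) at $z_0$, with $a_1=\mu$, but take $h_1(s)=s\beta(s/M)$. The sum in (15) tends to $\mu$ as $M\to\infty$, and $k_\tau=o(1)$ on the support. Since $h_1$ is odd, $\int f_\tau e^{-V/\tau}dx=o(\tau^{d/2})$, while $\int f_\tau^2e^{-V/\tau}dx$ has exact order $\tau^{d/2}$. By (4), $\operatorname{Var}f_\tau/\|f_\tau\|^2\to1$. This gives $\limsup\lambda(\tau)\le\mu$ and proves (17).

If $\mu>0$, then $z_0$ is isolated in $Z$, so $V\ge u$ on $Z\setminus\{z_0\}$ for some $u>0$. There $R\ge\nu F(u)>0$.

Finally, let $\Lambda$ contain two points. The corresponding functions in (16) have disjoint supports for small $\tau$, so every linear combination of them obeys the same bound. Choosing a combination with mean zero gives $\limsup\lambda(\tau)\le\nu m(\Lambda)$. Conversely, $\lambda(\tau)\ge\nu\alpha(\tau)\ge\nu m(\Lambda)$ by (4). □

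Thus a non-global local minimum enters (17) only through the volume lying below it. When the deepest wells are tied and nondegenerate, the gap vanishes. The diffusion then improves on (4) by a factor which does not depend on $V$.

**THEOREM 2.** If $\Lambda$ consists of $n\ge2$ points, all with positive definite Hessian, then

$$\lim_{\tau\to0}\frac{\lambda(\tau)}{\nu\,\alpha(\tau)}=\binom d{d/2}:=\frac{\Gamma(d+1)}{\Gamma(d/2+1)^2}. \tag{19}$$

*Proof.* Choose balls $B_1,\dots,B_n$ with disjoint closures around these points, on which $\nabla^2V\ge c>0$. Then $m(B_i\cap\{V<u\})\sim v_iu^{d/2}$ as $u\to0$, with $v_i>0$. Put $v=\sum v_i$ and $q_i=v_i/v$. It follows that

$$\alpha(\tau)\sim v\,\Gamma(d/2+1)\,\tau^{d/2},\qquad \pi(B_i)\to q_i.$$

Let $Q(dx,dy)=\alpha(\tau)^{-2}e^{-\max\{V(x),V(y)\}/\tau}dx\,dy$, so that

$$\mathcal J(f)=\frac{\alpha(\tau)}2\iint[f(x)-f(y)]^2dQ.$$

For $0<M\le\infty$ put $B_i^M=B_i\cap\{V<M\tau\}$. The identity $e^{-\max\{a,b\}/\tau}=\int_0^\infty e^{-s}1_{\{a<\tau s,\ b<\tau s\}}ds$ and dominated convergence give

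$$Q(B_i^M\times B_j^M)\to q_iq_j\,b(M),\qquad b(M)=\frac{\int_0^\infty e^{-s}\min\{s,M\}^d\,ds}{\Gamma(d/2+1)^2}. \tag{20}$$

Note that $b(M)\uparrow b(\infty)=\binom d{d/2}$.

For the upper bound, fix a smooth $f$ equal to $c_i$ on $B_i$, where $\sum q_ic_i=0$ and $\sum q_ic_i^2=1$. Both $\mathcal D(f)$ and the $Q$-mass outside $\bigcup_{i,j}B_i\times B_j$ are exponentially small. So $\operatorname{Var}f\to1$, and

$$\frac{\mathcal E(f)}{\nu\alpha(\tau)}\to\frac{b(\infty)}2\sum_{i,j}q_iq_j(c_i-c_j)^2=b(\infty).$$

For the lower bound, take $f_\tau$ with mean zero, norm one and $\mathcal E(f_\tau)\le(1+\tau)\lambda(\tau)$. The last quantity tends to zero. For small $s>0$ we have $sV\le R$ on $Z$, so Lemma 3 gives $\int Vf_\tau^2d\pi\to0$. Hence $f_\tau^2\,d\pi$ has vanishing mass outside the balls.

By (5), $\int_{B_i}(f_\tau-c_i(\tau))^2d\pi\to0$, where $c_i(\tau)$ is the $\pi$-mean of $f_\tau$ on $B_i$. Any sequence of temperatures tending to zero therefore has a subsequence along which $c_i(\tau)\to c_i$, with $\sum q_ic_i=0$ and $\sum q_ic_i^2=1$.

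For finite $M$ we have $Q\le e^M\pi\otimes\pi$ on $B_i^M\times B_j^M$. On these sets $f_\tau$ may thus be replaced by the constants $c_i$, with vanishing error in $L^2(Q)$. By (20), $\liminf\mathcal J(f_\tau)/\alpha(\tau)\ge b(M)$ along the subsequence. Now let $M\to\infty$. □

## 3 Entropy Analysis and the Multistart Algorithm

From now on $\Lambda=\{z_0\}$, and $H=\nabla^2V(z_0)$ has least eigenvalue $\mu>0$. Let

$$G(u)=\int_K[u-V(y)]^+dy$$

be the expected improvement on the value $u$ offered by one uniform proposal. Define

$$\kappa_0=\inf_{x\in K\setminus\{z_0\}}\frac{|\nabla V(x)|^2+\nu\,G(V(x))}{V(x)}. \tag{21}$$

This number is positive, by nondegeneracy near $z_0$ and because $G(V)>0$ elsewhere. Approaching $z_0$ along an eigenvector shows that $\kappa_0\le2\mu$.

The generator of the zero-temperature multistart-annealing process $\bar X_t$ of [4], with proposal rate $\nu$, maps $V$ to $-|\nabla V|^2-\nu G(V)$. So $\kappa_0$ is the largest constant for which

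$$\mathbb E_xV(\bar X_t)\le e^{-\kappa_0t}V(x)\qquad\text{for all }x\in K,\ t\ge0.$$

We will show that it is also the limiting entropy decay rate of (2).

Let $\Phi(s)=s\log s-s+1$. For an absolute constant $C_0$,

$$(\sqrt s-1)^2\le\Phi(s)\le(\log^+s+C_0)(\sqrt s-1)^2. \tag{22}$$

The first inequality follows from $\log\sqrt s\ge1-1/\sqrt s$, and the second from the behavior at $0$, $1$ and $\infty$. Normalize $f$ by $\int f\,d\pi=1$, and put

$$g=\sqrt f-1,\qquad E=\operatorname{Ent}f=\int\Phi(f)\,d\pi,\qquad I=\mathcal D(f,\log f)=4\mathcal D(g).$$

Then $\|g\|^2\le\min\{2,E\}$. For $\varepsilon\in(0,1)$ let $S=\{\tau\log f>V+\varepsilon\}$. By (22), for small $\tau$,

$$\tau\Phi(f)\le(V+2\varepsilon)g^2\qquad\text{on }K\setminus S. \tag{23}$$

On $S$ the Lebesgue density $fp$ is exponentially large, and the diffusion makes this set negligible.

**LEMMA 5.** For fixed $\varepsilon$, we have $\int_S\Phi(f)\,d\pi\le o(1)\big(I+\|g\|^2\big)$.

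*Proof.* Put $\rho=fp$ and $\psi=g\sqrt p$. On $S$ we have $\rho>e^{\varepsilon/\tau}$, because $\alpha(\tau)\le1$. Hence $\log f\le\log\rho+V/\tau\le C\log\rho$ there. For small $\tau$ we also have $f\ge4$ on $S$, so $\rho\le4\psi^2$. Therefore, on $S$,

$$\Phi(f)p\le C\rho\log\rho\le C\rho^{1+1/d}\le Ce^{-\varepsilon/(d\tau)}|\psi|^{2+4/d}.$$

Now apply (6), using $\|\psi\|_{L^2(m)}^2\le2$ and $\|\psi\|_{H^1(m)}^2\le C\tau^{-2}(I+\|g\|^2)$. □

The contribution of the jumps is extracted by a pointwise inequality.

**LEMMA 6.** For $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge1$ such that, for all $a,b>0$ and $\theta\in[0,1]$,

$$(a-b)\log\frac ab\ge(\theta-\varepsilon)\Phi(a)-C_\varepsilon\max\{1,a\}^\theta\,\Phi(b). \tag{24}$$

*Proof.* The left side is nonnegative, and

$$(a-b)\log\frac ab\ge a\log\frac ab-a+b\ge\Phi(a)-(a-1)\log b. \tag{25}$$

Choose $M\ge e^{4/\varepsilon}$ such that $a\log a\le(1+\varepsilon/4)\Phi(a)$ and $\Phi(a)\le a^{1+\varepsilon/2}$ for $a>M$. There are four cases.

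a) If $a\le M$ and $|b-1|\ge1/2$, then $\Phi(a)\le C\Phi(b)$, and the right side of (24) is nonpositive for large $C_\varepsilon$.

b) If $a\le M$ and $|b-1|<1/2$, then
$$|(a-1)\log b|\le2|a-1||b-1|\le\varepsilon\Phi(a)+C\Phi(b),$$
since $(s-1)^2\le4M\Phi(s)$ for $s\le M$. Use (25).

c) If $a>M$ and $b\le a^{1-\theta+\varepsilon/2}$, then $(a-1)\log b\le(1-\theta+\varepsilon)\Phi(a)$. Use (25) again.

d) If $a>M$ and $b>a^{1-\theta+\varepsilon/2}$, then $b\ge e^2$, so $\Phi(b)\ge b$. Hence $a^\theta\Phi(b)\ge a^{1+\varepsilon/2}\ge\Phi(a)$, and the right side of (24) is nonpositive. □

**THEOREM 3.** If the global minimum point is unique and nondegenerate, then $\kappa(\tau)\to\kappa_0$ as $\tau\to0$.

*Proof.* For the upper bound we test with a fixed density, as in [12]. Let $\rho$ be a smooth, strictly positive probability density on $K$, and let $f=\rho/p$. By (4), $\tau\log f\to V$ in $C^1(K)$. Consequently $\tau E\to\int V\rho$ and $\tau I\to\int|\nabla V|^2\rho$. Moreover,

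$$\tau\mathcal J(f,\log f)=\iint\rho(x)\,e^{-[V(y)-V(x)]^+/\tau}\,\tau\log\frac{f(x)}{f(y)}\,dx\,dy\to\int G(V)\rho.$$

Concentrating $\rho$ at any $x\ne z_0$ gives $\limsup\kappa(\tau)\le\kappa_0$.

For the lower bound, fix $\delta\in(0,\mu)$. Choose $r$ such that the ball of radius $2r$ around $z_0$ lies in $K$ and $\nabla^2V\ge\mu-\delta$ on it. With $\varepsilon\in(0,1)$ to be chosen later, put

$$\zeta=\min\{1,(2-|x-z_0|/r)^+\},\qquad \chi=(1-\zeta)\min\{1,(|\nabla V|/\varepsilon-1)^+\}.$$

Both functions are Lipschitz, and $\zeta+\chi\le1$. We estimate three contributions.

a) *The global well.* Let $\bar\zeta=\int\zeta\,d\pi$, which tends to one. Let $\pi_\zeta=\zeta\pi/\bar\zeta$ and $\bar f=\int f\,d\pi_\zeta$. Since $\zeta$ is concave on the ball, (5) applies to $\pi_\zeta$ with constant $(\mu-\delta)/\tau$. It gives

$$4\tau\int\zeta|\nabla g|^2d\pi\ge2(\mu-\delta)\Big[\int\zeta\Phi(f)\,d\pi-\bar\zeta\,\Phi(\bar f)\Big].$$

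Now $\Phi(\bar f)\le(\bar f-1)^2$ and $\bar\zeta(1-\bar f)=\int(1-\zeta)(f-1)\,d\pi$. Split the last integral according to whether $f\le M$, where $M>e$. By the Cauchy-Schwarz inequality, the square of the part over $\{f\le M\}$ is at most $4M(1-\bar\zeta)E$. The square of the other part is at most

$$\int_{f>M}f\,d\pi\le\frac{E}{\log M-1}.$$

Letting $\tau\to0$ and then $M\to\infty$ shows that $\Phi(\bar f)=o(1)E$. Thus

$$4\tau\int\zeta|\nabla g|^2d\pi\ge2(\mu-\delta)\int\zeta\Phi(f)\,d\pi-o(1)E. \tag{26}$$

b) *The slopes.* Inequality (10) with weight one gives $\int|\nabla V|^2g^2d\pi\le\tau(I+CE)$. The bounded function $\operatorname{div}(\chi\nabla V)$ vanishes where $|\nabla V|<\varepsilon$. Its integral against $g^2d\pi$ is therefore $o(1)(I+E)$. Using (10) with weight $\chi$, and then (23), we obtain

$$4\tau\int\chi|\nabla g|^2d\pi\ge\int_{K\setminus S}\frac{\chi|\nabla V|^2}{V+2\varepsilon}\,\Phi(f)\,d\pi-o(1)(I+E). \tag{27}$$

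c) *The jumps.* The integrand of $\mathcal J(f,\log f)$ is symmetric and nonnegative. So $\mathcal J(f,\log f)$ is at least the integral of

$$p(x)[f(x)-f(y)]\log\frac{f(x)}{f(y)}$$

over the pairs with $x\notin S$ and $V(y)\le V(x)-\varepsilon$. For such a pair apply (24) with $a=f(x)$, $b=f(y)$ and

$$\theta=\frac{V(x)-V(y)-\varepsilon}{V(x)+\varepsilon}.$$

Since $x\notin S$, we have $p(x)\max\{1,f(x)\}^\theta\le e^{-\varepsilon/\tau}p(y)$. Integration yields

$$\mathcal J(f,\log f)\ge\int_{K\setminus S}\Big[\frac{G(V-\varepsilon)}{V+\varepsilon}-\varepsilon\Big]\Phi(f)\,d\pi-C_\varepsilon e^{-\varepsilon/\tau}E. \tag{28}$$

It remains to combine these estimates. Consider

$$W_\varepsilon=\frac{\chi|\nabla V|^2}{V+2\varepsilon}+\nu\frac{G(V-\varepsilon)}{V+\varepsilon}-\nu\varepsilon.$$

On $\{|x-z_0|\ge r\}$ it converges uniformly, as $\varepsilon\to0$, to

$$\frac{(1-\zeta)|\nabla V|^2+\nu G(V)}{V}\ge(1-\zeta)\kappa_0.$$

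On the rest of $K$ we have $W_\varepsilon\ge-\nu\varepsilon$ and $\zeta=1$. Fix $\varepsilon$ so that $W_\varepsilon\ge(1-\zeta)\kappa_0-\delta$ on all of $K$.

Add (26), (27) and $\nu$ times (28). Using $\zeta+\chi\le1$, $2\mu\ge\kappa_0$ and Lemma 5, we get

$$\mathcal E(f,\log f)\ge(\kappa_0-3\delta)E-o(1)(I+E).$$

Since $I\le\mathcal E(f,\log f)$ and $\delta$ is arbitrary, $\liminf\kappa(\tau)\ge\kappa_0$. □

For a diffusion $\kappa=4\sigma$. With jumps, the two constants have different orders as soon as there is a second critical point.

**THEOREM 4.** If the global minimum point is unique and nondegenerate, then

$$\lim_{\tau\to0}\frac{\sigma(\tau)}\tau=\sigma_0:=\inf_{z\in Z\setminus\{z_0\}}\frac{R(z)}{V(z)}\in(0,+\infty]. \tag{29}$$

*Proof.* Positivity of $\sigma_0$ follows as in Theorem 1. For $z\in Z\setminus\{z_0\}$ take $f_\tau$ from Lemma 4. Jensen's inequality and (18) give

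$$\operatorname{Ent}f_\tau^2\ge-\log\pi(\operatorname{supp}f_\tau)\ge\frac{V(z)-o(1)}\tau.$$

Testing (3) with $f_\tau^2+\eta$ and letting $\eta\to0$ shows that $\limsup\sigma(\tau)/\tau\le R(z)/V(z)$.

Conversely, let $0<s<\sigma_0$. By (23), Lemma 5, and Lemma 3 with $w=sV$,

$$s\tau E\le(1+o(1))\,\mathcal E(g)+\big((2s+1)\varepsilon+o(1)\big)\|g\|^2.$$

By Theorem 1,

$$\|g\|^2=2\Big(1-\int\sqrt f\,d\pi\Big)\le2\operatorname{Var}\sqrt f\le C\mathcal E(g),$$

with $C$ independent of $\varepsilon$. Since $\mathcal E(g)=\mathcal E(\sqrt f)$ and $\varepsilon$ is arbitrary, $\liminf\sigma(\tau)/\tau\ge s$. □

## 4 Improvement of the Cooling Schedules

Let $\tau_1\ge\tau_2\ge\cdots$ be positive temperatures tending to zero. Start from a uniform point $X_0$, and run (2) at temperature $\tau_n$ during the time interval $(n-1,n]$. Let $P_n$ be the law of $X_n$, and let $\mathcal H_n$ be its relative entropy with respect to $\pi^{\tau_n}$. Following the entropy of an annealing process is a classical method; see Miclo [16]. Here it leads to a criterion in which $V$ does not appear.

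**THEOREM 5.** Let the global minimum point be unique and nondegenerate. The following are equivalent:

(i) $\tau_{n+1}/\tau_n\to1$;

(ii) $\mathcal H_n\to0$;

(iii) $P_n-\pi^{\tau_n}\to0$ in total variation.

Moreover, if $\limsup\tau_n/\tau_{n+1}<e^{\kappa_0}$, then $\mathcal H_n$ is bounded and $\mathbb EV(X_n)=O(\tau_n)$.

*Proof.* Fix $\eta\in(0,1)$. Since $\alpha(\tau)\sim c\tau^{d/2}$, the variational formula for entropy gives

$$\frac{\eta\,\mathbb EV(X_n)}{\tau_n}\le\mathcal H_n+\log\frac{\alpha(\tau_n/(1-\eta))}{\alpha(\tau_n)}\le\mathcal H_n+C. \tag{30}$$

Put $r_n=\tau_n/\tau_{n+1}-1\ge0$. The entropy of $P_n$ with respect to $\pi^{\tau_{n+1}}$ equals

$$\mathcal H_n+\frac{r_n\,\mathbb EV(X_n)}{\tau_n}+\log\frac{\alpha(\tau_{n+1})}{\alpha(\tau_n)},$$

and the last term is nonpositive.

During each stage the density $f_t$ with respect to the current Boltzmann distribution stays between positive constants. After the first instant it belongs to the domain of the self-adjoint generator, so $\frac d{dt}\operatorname{Ent}f_t=-\mathcal E(f_t,\log f_t)$. Together with (3) and (30), this gives

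$$\mathcal H_{n+1}\le e^{-\kappa(\tau_{n+1})}\big[(1+r_n/\eta)\mathcal H_n+Cr_n\big]. \tag{31}$$

Suppose $\limsup(1+r_n)<e^{\kappa_0}$. Take $\eta$ close to one. By Theorem 3, the coefficient of $\mathcal H_n$ in (31) is eventually bounded by a number less than one. Hence $\mathcal H_n$ is bounded, and (30) gives $\mathbb EV(X_n)=O(\tau_n)$. If $r_n\to0$, the same recursion gives (ii). Pinsker's inequality shows that (ii) implies (iii).

Finally, suppose that (iii) holds and that $\tau_{n+1}/\tau_n\to\theta<1$ along a subsequence. Put

$$\xi^n_s=\frac{X_{n+s}-z_0}{\sqrt{\tau_n}},\qquad 0\le s\le1.$$

By (iii) and Laplace's method, $\xi^n_0$ converges in law to the centered Gaussian with covariance $H^{-1}$. On every bounded set of rescaled positions, the drift converges uniformly to $-H\xi$, the jump rate $\nu k_{\tau_{n+1}}$ tends uniformly to zero, and the boundary is eventually absent.

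Stop the process on leaving a large ball and apply Gronwall's inequality. Along the subsequence, $\xi^n$ then converges in law to the solution of

$$d\xi_s=-H\xi_s\,ds+\sqrt{2\theta}\,dW_s.$$

The limit law of $\xi^n_1$ has covariance $\theta H^{-1}+(1-\theta)e^{-2H}H^{-1}$. But (iii) at time $n+1$ requires covariance $\theta H^{-1}$, a contradiction. □

Thus the single schedule $\tau_n=e^{-n/\log(n+2)}$ keeps the process asymptotically in equilibrium for every function covered by Theorem 5, and no geometric schedule does so for any of them. Neither component of (2) comes close to this on its own. In the presence of a non-global well the diffusion needs logarithmic cooling [3]. The jumps alone cannot follow any schedule with $\tau_n=o(n^{-2/d})$: their state is one of the uniform points sampled so far, so that

$$\mathbb P(V(X_n)<\tau_n)\le(1+\nu n)F(\tau_n)\to0,$$

whereas $\pi^{\tau_n}(V<\tau_n)$ has a positive limit.

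All these results concern the continuous-time process for a fixed function in a fixed dimension. The limits (17) and (21) involve volume fractions, which may be exponentially small in $d$, so the difficulty of global search remains. What the combination removes, for a unique nondegenerate global minimum point, is the deterioration of the relaxation rate as the temperature falls.

## References

[1] Kirkpatrick, S., Gelatt, Jr., C. D. & Vecchi, M. P., "Optimization by simulated annealing," *Science 220*, (1983), pp. 671-680.

[2] Geman, S. & Hwang, C. R., "Diffusions for global optimization," *SIAM J. Control Optim. 24*, (1986), pp. 1031-1043.

[3] Holley, R. A., Kusuoka, S. & Stroock, D. W., "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal. 83*, (1989), pp. 333-347.

[4] Piccioni, M., "A combined multistart-annealing algorithm for continuous global optimization," *TR-87-45*, Systems Research Center, University of Maryland, (1987).

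[5] Liu, J. S., "Metropolized independent sampling with comparisons to rejection sampling and importance sampling," *Statist. Comput. 6*, (1996), pp. 113-119.

[6] Wang, G., "Exact convergence analysis of the independent Metropolis-Hastings algorithms," *Bernoulli 28*, (2022), pp. 2012-2033.

[7] Samsonov, S., Lagutin, E., Gabrié, M., Durmus, A., Naumov, A. & Moulines, E., "Local-global MCMC kernels: the best of both worlds," *Adv. Neural Inf. Process. Syst. 35*, (2022).

[8] Guidolin, J., Kungurtsev, V. & Kuželka, O., "Jump-diffusion Langevin dynamics for multimodal posterior sampling," arXiv:2211.01774, (2022).

[9] Guan, Y. & Krone, S. M., "Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing," *Ann. Appl. Probab. 17*, (2007), pp. 284-304.

[10] Son, S., "Rapid convergence of tempering chains to multimodal Gibbs measures," arXiv:2604.04823, (2026).

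[11] Dong, J. & Tong, X. T., "Spectral gap of replica exchange Langevin diffusion on mixture distributions," *Stoch. Proc. Appl. 151*, (2022), pp. 451-489.

[12] Chewi, S. & Stromme, A. J., "The ballistic limit of the log-Sobolev constant equals the Polyak-Łojasiewicz constant," arXiv:2411.11415, (2024).

[13] Bobkov, S. G. & Ledoux, M., "From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal. 10*, (2000), pp. 1028-1052.

[14] Witten, E., "Supersymmetry and Morse theory," *J. Diff. Geom. 17*, (1982), pp. 661-692.

[15] Simon, B., "Semiclassical analysis of low lying eigenvalues, I. Non-degenerate minima: asymptotic expansions," *Ann. Inst. H. Poincaré A 38*, (1983), pp. 295-308.

[16] Miclo, L., "Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre," *Ann. Inst. H. Poincaré Probab. Statist. 28*, (1992), pp. 235-266.
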